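\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal Complexity of Stochastic Complementary Composite Minimization under Smoothly Varying Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a weakly smooth convex loss, seen through a stochastic gradient oracle, plus a regularizer that is uniformly convex in $\ell_q$, $q>2$. Under a bound on the dual moment of the noise, d'Aspremont, Guzm\'an and Lezane showed that the complexity is $N+S^q$ up to initialization. Here $N$ is the noiseless complexity and $S$ is a noise-to-accuracy ratio. We determine how far this can be improved for noise of the kind that arises in regression, which has coordinatewise variances and is Lipschitz in the query point. The answer is $N+S^2+S^2\min\{N,M\}^{1-2/q}$, where $M$ is the normalized Lipschitz constant of the noise raised to the power $q/(q+1)$. The third term can exceed the other two polynomially. The upper bound comes from a two-level accelerated method that uses each sample once. The lower bound holds for Gaussian noise and for randomized algorithms that reuse samples, so variance reduction cannot beat it. The bounds match up to constant factors and an additive logarithmic initialization cost, and they extend to every moment order between the dual exponent and two.
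\end{abstract}

\section{Introduction}

Many regularized estimation problems take the \emph{complementary composite} form
\begin{equation}\label{eq:problem}
\min_{x\in\X}\Psi(x):=F(x)+H(x).
\end{equation}
The set $\X\subseteq\R^d$ is closed and convex. The loss $F$ is convex, $(L,\kappa)$-weakly smooth, and accessible through stochastic gradients. The regularizer $H$ is known and $(\mu,q)$-uniformly convex. We measure both properties in $\ell_q$ with $2<q<\infty$, and write $p=q/(q-1)$. The guiding example is generalized ridge regression,
\begin{equation}\label{eq:ridge}
F(x)=\E_{(a,b)}[(a^\top x-b)^2],\qquad H(x)\propto\|x\|_q^q .
\end{equation}

D'Aspremont, Guzm\'an and Lezane \cite{AGL} determined the complexity of \eqref{eq:problem} when the gradient noise satisfies $\E\|\Delta(x)\|_p^p\le\sigma^p$. For a target accuracy $\epsilon$, put
\begin{equation}\label{eq:NS}
R:=\Big(\frac{\epsilon}{\mu}\Big)^{1/q},\qquad
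\theta:=\kappa-1+\frac{\kappa}{q},\qquad
N:=\Big(\frac{LR^\kappa}{\epsilon}\Big)^{1/\theta},\qquad
S:=\frac{\sigma R}{\epsilon}.
\end{equation}
Apart from an initialization cost, their accelerated method ACSMD needs $O(N+S^q)$ queries, and they prove a matching lower bound.

The stochastic cost $S^q=\frac{\sigma}{\mu}(\frac{\sigma}{\epsilon})^{q-1}$ deteriorates quickly with $q$. Its lower bound uses a very skewed Bernoulli oracle, whose variance is far larger than $\sigma^2$. The noise in \eqref{eq:ridge} is typically better in two respects: its coordinates have moderate variances, and it is a Lipschitz function of $x$. We ask how much these two properties are worth.

\subsection{Contributions}

Fix a moment order $\nu\in[p,2]$, with conjugate $r=\nu/(\nu-1)\in[2,q]$. Suppose that the vector of $L_\nu$ norms of the noise coordinates has $\ell_p$ norm at most $\sigma$ and is $\Lambda$-Lipschitz in $x$ (Assumption~\ref{as:noise}). We prove that, up to initialization, the complexity of \eqref{eq:problem} is of order
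\begin{equation}\label{eq:main}
\T(\epsilon):=N+S^r+S^r\min\{N,M\}^{1-r/q},\qquad
M:=\Big(\frac{\Lambda R}{\sigma}\Big)^{q/(q+1)} .
\end{equation}
We call the last term of $\T$ the \emph{drift cost}. The noise can move to a different set of coordinates over a distance $\sigma/\Lambda$, and $M$ measures how often an adversary can make it do so. The model of \cite{AGL} is the case $\nu=p$, $\Lambda=\infty$. The order $\nu=p$ is the only one at which $\Lambda$ plays no role.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Cost & Initialization & Deterministic & Stochastic & Drift\\
\hline\hline
ACSMD \cite{AGL} & $(L/\mu)^{1/q}\log(V_0/\epsilon)$ & $N$ & $S^q$ & \\
Theorem~\ref{thm:upper} (upper) & $\log(V_0/\epsilon)$ & $N$ & $S^r$ & $S^r\min\{N,M\}^{1-r/q}$\\
Theorem~\ref{thm:lower} (lower) & not studied & $N$ & $S^r$ & $S^r\min\{N,M\}^{1-r/q}$\\
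\hline
\end{tabular}
\caption{Query complexity under Assumption~\ref{as:noise}. Each bound is the sum of its row, with constants depending only on $q$ and $\kappa$. The quantity $V_0$ bounds the initial Bregman distance.}
\end{table}

As an illustration, take $\kappa=\nu=2$ and $\Lambda=L$, so that the noise is as smooth as the loss. With $K=LR^2/\epsilon\ge1$, formula \eqref{eq:main} has three regimes:
\[
\T\asymp
\begin{cases}
K^{q/(q+2)} & \text{if } S\le K^{1/(q+2)},\\
S^{(q+4)/(q+1)}K^{(q-2)/(q+1)} & \text{if } K^{1/(q+2)}\le S\le K,\\
S^2 & \text{if } S\ge K.
\end{cases}
\]
For $q=4$ and $S=\sqrt K$, the bound of \cite{AGL} is $K^2$ and the natural guess $N+S^2$ is $K$. The true order is $K^{6/5}$.

\paragraph{Upper Bounds}
Our method nests one accelerated scheme inside another. The outer scheme chooses centers. The inner scheme works near its center, where the noise changes little, and learns a diagonal regularizer from pairs of samples. The coordinatewise noise levels need not be known. If the noise coordinates are symmetric, a median of three samples gives the rate for $r=2$ under the moment assumption of \cite{AGL} alone (Corollary~\ref{cor:sym}).

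\paragraph{Lower Bounds}
The hard loss is a chain of about $\min\{N,M\}$ \emph{gates}, each hidden in a random subspace. A gate opens only when a query has constant correlation with an unknown vector, and the noise follows the active gates. The bound holds for the regularizer in \eqref{eq:ridge}, for unbounded queries, and for algorithms that evaluate one sample at many points.

\subsection{Related Work}

The deterministic complementary model is due to Diakonikolas and Guzm\'an \cite{DG21}, and \cite{AGL} is the work closest to ours. In Euclidean space the deterministic and stochastic costs add, however the noise depends on the query \cite{Lan12,GL13}. Ilandarideva et al.\ \cite{IJLL} let the \emph{magnitude} of the noise depend on the suboptimality. The drift cost comes instead from its \emph{direction}.

The two extreme values of $\Lambda$ are close to known techniques. When one vector bounds the coordinatewise variances everywhere ($\Lambda=0$, $\nu=2$), diagonal adaptive methods \cite{DHS} give a stochastic cost of order $S^2$. See \cite{CLD} for nonsmooth problems, and \cite{Kov,XWWL} for acceleration under a stronger, diagonal notion of smoothness. For $\Lambda=\infty$ one can use minibatches, and obtain single-use lower bounds by erasing gradients at random \cite{NY,ACDFSW,LDG}. We know of no earlier sharp bound between these extremes. Mean-squared smoothness with sample reuse is the setting of the nonconvex lower bounds in \cite{ACDFSW}. Medians for symmetric noise were used in \cite{PGKG}.

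Our outer loop is an inexact accelerated proximal method, in the spirit of \cite{MS13,DGN}. The exponent $q/(q+1)$ is familiar from acceleration with a ball oracle \cite{Ball20} in its $\ell_q$ versions \cite{ABJS,CGM}, which Nie, Shyam and Bullins \cite{NSB} use to reduce the parallel depth of stochastic methods. Here it governs the number of samples. The inner loop uses the scale-free analysis of dual averaging from \cite{OP}. The lower bound builds on smoothed maxima \cite{GN15} and on hiding directions at random \cite{DG20}.

\section{Preliminaries}

Throughout, $2<q<\infty$, $1<\kappa\le2$, $L,\mu,\sigma>0$, $\Lambda\in[0,\infty]$ and $\|\cdot\|=\|\cdot\|_q$. The letters $c,C$ denote positive constants that depend only on $q$ and $\kappa$, and may change between occurrences.

\begin{definition}
For a differentiable convex function $\phi$, let $D^\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. We call $\phi$ \emph{$(L,\kappa)$-weakly smooth} if $D^\phi(x,y)\le\frac L\kappa\|x-y\|^\kappa$ for all $x,y$. We call it \emph{$(\mu,q)$-uniformly convex} if $D^\phi(x,y)\ge\frac\mu q\|x-y\|^q$ for all $x,y$.
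\end{definition}

We use two standard facts. First, by \cite[Lemma 4]{Nes08} applied to each coordinate,
\begin{equation}\label{eq:uc}
D^{\|\cdot\|^q}(x,y)\ge\gamma\|x-y\|^q,\qquad\gamma:=2^{2-q}.
\end{equation}
Second, let $h$ be convex and $\phi$ be convex and differentiable. If $z^+$ minimizes $h+\phi$ over $\X$, the optimality condition gives
\begin{equation}\label{eq:prox}
(h+\phi)(z)\ge(h+\phi)(z^+)+D^\phi(z,z^+)\qquad(z\in\X).
\end{equation}

The next lemma is Nesterov's smoothing \cite{Nes05}, together with a locality property.

\begin{lemma}\label{lem:smooth}
Let $W$ be a compact convex subset of the unit $\ell_p$ ball, let $\delta>0$, and put
\[
\Phi_W(y)=\max_{w\in W}\Big\{\langle w,y\rangle-\frac\delta2\|w\|_p^2\Big\}.
\]
Then $\Phi_W$ is convex and $0\le\max_{w\in W}\langle w,y\rangle-\Phi_W(y)\le\delta/2$. Its gradient is the maximizer $w$, and is $(q/\delta)$-Lipschitz from $\ell_q$ to $\ell_p$. If $W$ is the probability simplex, then $w_t=0$ whenever $y_t<\max_sy_s-\delta$.
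\end{lemma}

\begin{proof}
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ \cite{BCL}, and $1/(p-1)\le q$. The claims for general $W$ follow by conjugate duality. On the simplex, the partial derivatives $\|w\|_p^{2-p}w_t^{p-1}$ of $\frac12\|w\|_p^2$ lie in $[0,1]$. If $w_t>0$, we may move mass from $t$ to any $s$, so optimality forces $y_s-y_t\le\delta$.
\end{proof}

\begin{lemma}[{Burkholder \cite[Section 20]{Bur}}]\label{lem:burk}
Let $X_1,\dots,X_n\ge0$ be adapted to $(\mathcal F_t)$, and let $0<\beta\le1$. Then
\[
\E\Big(\sum_tX_t\Big)^\beta\le2\,\E\Big(\sum_t\E[X_t\mid\mathcal F_{t-1}]\Big)^\beta .
\]
\end{lemma}

\subsection{The Stochastic Oracle Model}

We assume that $F:\R^d\to\R$ is convex and $(L,\kappa)$-weakly smooth, and that $H$ is continuously differentiable and $(\mu,q)$-uniformly convex on $\X$. Let $x_\star$ be the minimizer and $\Psi^\star$ the optimal value. Algorithms know $\X$, $H$ and the scalar parameters. Only oracle calls are counted.

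\begin{assumption}\label{as:noise}
At $x\in\X$ the oracle returns $G(x,\xi)=\nabla F(x)+\Delta(x,\xi)$, with $\E\Delta(x,\xi)=0$. There is an \emph{envelope} $s:\X\to\R^d_+$, unknown to the algorithm, such that for all $x,y$ and $i$,
\[
\E|\Delta_i(x,\xi)|^\nu\le s_i(x)^\nu,\qquad
\|s(x)\|_p\le\sigma,\qquad
\|s(x)-s(y)\|_p\le\Lambda\|x-y\| .
\]
\end{assumption}

For a random vector $Y$, write $\|Y\|_{p,\nu}=\big(\sum_i(\E|Y_i|^\nu)^{p/\nu}\big)^{1/p}$. By the triangle inequality in $L_\nu$, an unbiased oracle satisfies Assumption~\ref{as:noise} if it is \emph{mean smooth}, that is,
\begin{equation}\label{eq:meansmooth}
\|\Delta(x,\xi)\|_{p,\nu}\le\sigma,\qquad
\|\Delta(x,\xi)-\Delta(y,\xi)\|_{p,\nu}\le\Lambda\|x-y\| .
\end{equation}
Our upper bound needs only Assumption~\ref{as:noise} and draws a fresh $\xi$ at each call. Our lower bound satisfies \eqref{eq:meansmooth} and allows \emph{sample reuse}: there are i.i.d.\ samples $\xi^1,\xi^2,\dots$, and a query $(x,i)$ returns $G(x,\xi^i)$.

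\begin{example}
In \eqref{eq:ridge} we have $G=2(a^\top x-b)a$, so $\Delta(x)-\Delta(y)=2(aa^\top-\E aa^\top)(x-y)$. If $\X$ is bounded and $(a,b)$ has finite fourth moments, then \eqref{eq:meansmooth} holds with $\nu=2$ and finite $\sigma,\Lambda$. If $(a,b)$ is Gaussian, each $\Delta_i$ is a Gaussian polynomial of degree two, so its $L_2$ and $L_p$ norms are comparable. In that case $\sigma$ is within an absolute constant of the noise level in \cite{AGL}.
\end{example}

\begin{lemma}\label{lem:batch}
Let Assumption~\ref{as:noise} hold.
\begin{enumerate}
\item[(a)] The average of $b$ independent answers satisfies it with envelope $2b^{-1/r}s$.
\item[(b)] If each $\Delta_i(x,\xi)$ is symmetric, the coordinatewise median of three independent answers satisfies it with $\nu=2$ and envelope $\sqrt3\,s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the inequality $\E|\sum_jY_j|^\nu\le2\sum_j\E|Y_j|^\nu$ for independent centered variables and $1\le\nu\le2$ \cite{vBE}. For (b), let $Y_1,Y_2,Y_3$ be independent copies of $\Delta_i$. Their median is symmetric, and its absolute value is bounded by at least two of the $|Y_j|$. Its square is therefore at most $|Y_1Y_2|+|Y_1Y_3|+|Y_2Y_3|$, which has mean at most $3s_i^2$.
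\end{proof}

\subsection{Restarting Scheme}

As in \cite{GL13,AGL}, it is enough to halve the error. Let $V_0\ge D^H(x_\star,x_{\rm init})$ be a known bound at the initial point.

\begin{lemma}\label{lem:restart}
Suppose that for every $\epsilon>0$ some method with at most $C(1+\T(\epsilon))$ queries has expected gap at most $\epsilon$, whenever its starting point satisfies
\begin{equation}\label{eq:start}
\E\|x_0-x_\star\|^q\le2qR^q .
\end{equation}
Then expected gap $\epsilon$ can be reached from $x_{\rm init}$ with $C(1+\log_+(V_0/\epsilon)+\T(\epsilon))$ queries.
\end{lemma}

\begin{proof}
Let $k_0\ge0$ be minimal with $2^{k_0+1}\epsilon\ge V_0$. Run the method with accuracies $2^k\epsilon$ for $k=k_0,\dots,0$, starting each run at the previous output. Condition \eqref{eq:start} holds for the first run by the choice of $k_0$. It holds for the others because $\Psi(x)-\Psi^\star\ge\frac\mu q\|x-x_\star\|^q$ by \eqref{eq:prox}. Finally,
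\[
N\propto\epsilon^{-(1-\kappa/q)/\theta},\qquad S^r\propto\epsilon^{-r/p},\qquad M\propto\epsilon^{1/(q+1)},
\]
with $r/p>1$. Hence $\T(2^k\epsilon)\le2^{-ck}\T(\epsilon)$, and these costs sum to at most $C\T(\epsilon)$.
\end{proof}

\section{Algorithms}

The two levels of the method communicate through the following interface.

\begin{definition}
A \emph{$(\lambda,\eta)$-model} is a randomized procedure that maps each $y\in\X$ to a pair $(\bar x,\bar g)\in\X\times\R^d$ with the following property. There is a random affine function $\hat\ell$, with slope $\bar g$ and integrable coefficients, such that
\begin{align}
\Psi(\bar x)&\le\hat\ell(u)+H(u)+\lambda\|u-y\|^q&&\text{almost surely, simultaneously for all }u\in\X,\label{eq:M1}\\
\E\,\hat\ell(u)&\le F(u)+\eta&&\text{for each fixed }u\in\X.\label{eq:M2}
\end{align}
\end{definition}

The constant term of $\hat\ell$ is used only in the analysis.

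\subsection{Outer Method}

\begin{algorithm}[H]
\caption{Acceleration with a $(\lambda,\eta)$-model}\label{alg:outer}
\begin{algorithmic}
\Require $x_0\in\X$ and $m\ge1$
\State Set $z_0=x_0$, $A_k=k^q$, $\alpha_k=A_k-A_{k-1}$, $\beta=q^q\lambda/\gamma$
\For{$1\le k\le m$}
\State Call the model at $y_k=(A_{k-1}x_{k-1}+\alpha_kz_{k-1})/A_k$ and obtain $(x_k,g_k)$
\State $z_k=\arg\min_{z\in\X}\big\{\sum_{j\le k}\alpha_j\langle g_j,z\rangle+A_kH(z)+\beta\|z-x_0\|^q\big\}$
\EndFor
\State Output $x_m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:outer}
Algorithm~\ref{alg:outer} satisfies $\E\Psi(x_m)-\Psi^\star\le C\lambda m^{-q}\,\E\|x_0-x_\star\|^q+m\eta$.
\end{theorem}

\begin{proof}
Let $\hat\ell_k$ be the affine function of the $k$-th call. Then $z_k$ minimizes
\[
\Theta_k:=\sum_{j\le k}\alpha_j(\hat\ell_j+H)+\beta\|\cdot-x_0\|^q .
\]
Apply \eqref{eq:M1} at $u=(A_{k-1}x_{k-1}+\alpha_kz_k)/A_k$. We have $u-y_k=\frac{\alpha_k}{A_k}(z_k-z_{k-1})$ and $\alpha_k/A_k\le q/k$. By convexity of $H$,
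\[
A_k\Psi(x_k)\le A_{k-1}(\hat\ell_k+H)(x_{k-1})+\alpha_k(\hat\ell_k+H)(z_k)+q^q\lambda\|z_k-z_{k-1}\|^q .
\]
By \eqref{eq:uc} and \eqref{eq:prox}, the last two terms sum to at most $\Theta_k(z_k)-\Theta_{k-1}(z_{k-1})$. Therefore the nonnegative potential $W_k=A_k(\Psi(x_k)-\Psi^\star)+\Theta_k(x_\star)-\Theta_k(z_k)$ satisfies
\[
W_k\le W_{k-1}+A_{k-1}(\hat\ell_k-F)(x_{k-1})+\alpha_k(\hat\ell_k-F)(x_\star).
\]
Conditioning on the past and using \eqref{eq:M2} gives $\E W_k\le\E W_{k-1}+A_k\eta$. Since $W_0=\beta\|x_\star-x_0\|^q$ and $\sum_kA_k\le mA_m$, the claim follows.
\end{proof}

\subsection{Inner Method}

We build a model from $2n$ queries. The second sample in each iteration serves only to measure the noise.

\begin{algorithm}[H]
\caption{Local model with a diagonal adaptive regularizer}\label{alg:inner}
\begin{algorithmic}
\Require Center $y\in\X$, $\lambda>0$ and $n\ge1$
\State Set $x_0=z_0=y$, $v_0=0\in\R^d$, $\psi=\|\cdot-y\|^q$, $A_t=(t/n)^2$, $\alpha_t=A_t-A_{t-1}$
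\For{$1\le t\le n$}
\State Query the oracle twice at $y_t=(A_{t-1}x_{t-1}+\alpha_tz_{t-1})/A_t$ and obtain $g_t,g_t'$
\State $v_{t,i}=v_{t-1,i}+\alpha_t^2(g_{t,i}-g'_{t,i})^2$ for $1\le i\le d$
\State $z_t=\arg\min_{z\in\X}\big\{\sum_{j\le t}\alpha_j\langle g_j,z\rangle+A_t(H+\lambda\psi)(z)+\phi_t(z)\big\}$,
\State \qquad where $\phi_t(z)=2\lambda\psi(z)+\lambda^{p-1}\sum_iv_{t,i}^{1-p/2}(z-y)_i^2$
\State $x_t=(A_{t-1}x_{t-1}+\alpha_tz_t)/A_t$
\EndFor
\State Output $\bar x=x_n$ and $\bar g=\sum_t\alpha_tg_t$
\end{algorithmic}
\end{algorithm}

The subproblems add a separable function to $H$, so they are somewhat more general than those in \cite{AGL}. For the regularizer in \eqref{eq:ridge}, on a box or on $\R^d$, they split into $d$ scalar problems.

\begin{theorem}\label{thm:inner}
Let Assumption~\ref{as:noise} hold, let $\rho>0$, and define $\lambda$ by
\begin{equation}\label{eq:lambda}
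\lambda\rho^q=\frac{L\rho^\kappa}{n^\theta}+\frac{(\sigma+\Lambda\rho)\rho}{n^{1/r}} .
\end{equation}
Then Algorithm~\ref{alg:inner} is a $(4\lambda,C\lambda\rho^q)$-model. If $n=1$, the same holds with $\Lambda$ replaced by $0$ in \eqref{eq:lambda}.
\end{theorem}

\begin{proof}
Let $\ell_t$ be the tangent of $F$ at $y_t$, and set
\[
\Delta_t=g_t-\nabla F(y_t),\qquad d_t=z_t-z_{t-1},\qquad
Q=\sum_iv_{n,i}^{p/2},\qquad Z=\sum_t\alpha_t\psi(z_t).
\]
We will use $t/n^2\le\alpha_t\le2t/n^2$. All expectations below are finite. Indeed, $\nabla F$ grows at most linearly, and comparing $z_t$ with $y$ gives $2\lambda\|z_t-y\|^{q-1}\le\|\sum_{j\le t}\alpha_jg_j+A_t\nabla H(y)\|_p$. By induction, $g_t\in L_p$ and the iterates are in $L_q$.

\emph{Step 1: a pathwise inequality.}
Let $h=H+\lambda\psi$ and $\Theta_0=\phi_0=2\lambda\psi$, and let $\Theta_t$ be the objective defining $z_t$. From $\phi_t\ge\phi_{t-1}$ and \eqref{eq:prox},
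\[
\Theta_t(z_t)\ge\Theta_{t-1}(z_{t-1})+D^{\phi_{t-1}}(z_t,z_{t-1})+\alpha_t\big(\langle g_t,z_t\rangle+h(z_t)\big).
\]
Sum over $t$, and use $\Theta_0(z_0)=0$ and $\Theta_n(z_n)\le\Theta_n(u)$. For all $u\in\X$,
\begin{equation}\label{eq:DA}
\sum_t\alpha_t\big(\langle g_t,z_t-u\rangle+h(z_t)\big)\le h(u)+\phi_n(u)-\sum_tD^{\phi_{t-1}}(z_t,z_{t-1}).
\end{equation}
For scalars $v\ge0$ and $e$ we have
\[
\lambda^{p-1}v^{1-p/2}e^2=(\lambda|e|^q)^{2/q}(\lambda^{1-p}v^{p/2})^{1-2/q}\le\lambda|e|^q+\lambda^{1-p}v^{p/2}.
\]
This and \eqref{eq:uc} give, respectively,
\begin{equation}\label{eq:phi}
\phi_n(u)\le3\lambda\psi(u)+\lambda^{1-p}Q,\qquad
D^{\phi_{t-1}}(z_t,z_{t-1})\ge2\gamma\lambda\|d_t\|^q+\lambda^{p-1}\sum_iv_{t-1,i}^{1-p/2}d_{t,i}^2 .
\end{equation}
Next, $x_t-y_t=\frac{\alpha_t}{A_t}d_t$ and $A_t(\alpha_t/A_t)^\kappa\le4n^{-\kappa}$. Weak smoothness and $\ell_t\le F$ give
\[
A_tF(x_t)\le A_{t-1}F(x_{t-1})+\alpha_t\ell_t(z_t)+4Ln^{-\kappa}\|d_t\|^\kappa .
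\]
Sum these inequalities, add $H(x_n)\le\sum_t\alpha_th(z_t)-\lambda Z$, and substitute
\[
\ell_t(z_t)=\ell_t(u)+\langle\Delta_t,u-z_{t-1}\rangle+\langle g_t,z_t-u\rangle-\langle\Delta_t,d_t\rangle .
\]
By \eqref{eq:DA} and \eqref{eq:phi}, we obtain $\Psi(x_n)\le\hat\ell(u)+H(u)+4\lambda\psi(u)$, where
\begin{align*}
\hat\ell(u)&:=\sum_t\alpha_t\big(\ell_t(u)+\langle\Delta_t,u-z_{t-1}\rangle\big)+E_1+E_2+\lambda^{1-p}Q-\lambda Z,\\
E_1&:=n\sup_{e\ge0}\big\{4Ln^{-\kappa}e^\kappa-\gamma\lambda e^q\big\},\\
E_2&:=\sum_{t,i}\chi_{t,i}(\alpha_t\Delta_{t,i}),\qquad
\chi_{t,i}(w):=\sup_{e\in\R}\big\{we-\gamma\lambda|e|^q-\lambda^{p-1}v_{t-1,i}^{1-p/2}e^2\big\}.
\end{align*}
The slope of $\hat\ell$ is $\bar g$, so \eqref{eq:M1} holds with parameter $4\lambda$. For fixed $u$, the first sum in $\hat\ell(u)$ has mean at most $F(u)$. Rescaling $e$ by $\rho n^{-1/q}$ and using \eqref{eq:lambda},
\[
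E_1\le\lambda\rho^q\sup_{e\ge0}\{4e^\kappa-\gamma e^q\}\le C\lambda\rho^q .
\]
It remains to bound the mean of $E_2+\lambda^{1-p}Q-\lambda Z$.

\emph{Step 2: symmetrization.}
Dropping either penalty in the definition of $\chi_{t,i}$, and then using concavity of $v\mapsto v^{p/2}$, gives for $w\ne0$
\[
\chi_{t,i}(w)\le C\lambda^{1-p}w^2\max\{w^2,v_{t-1,i}\}^{p/2-1}
\le C\lambda^{1-p}\big[(v_{t-1,i}+w^2)^{p/2}-v_{t-1,i}^{p/2}\big].
\]
The last bound also holds for $w=0$. The function $\chi_{t,i}$ is convex and is determined before iteration $t$. The variable $w_{t,i}:=\alpha_t(g_{t,i}-g_{t,i}')$ has conditional mean $\alpha_t\Delta_{t,i}$ given the past and $g_t$. By Jensen's inequality and telescoping,
\[
\E E_2\le\E\sum_{t,i}\chi_{t,i}(w_{t,i})\le C\lambda^{1-p}\,\E Q .
\]

\emph{Step 3: the length of the query path.}
Put $b_t=\frac tns(y_t)$. Given the past, $|w_{t,i}|^\nu$ has mean at most $(4b_{t,i}/n)^\nu$. Since $\nu\le2$, we have $v_{n,i}^{p/2}\le(\sum_t|w_{t,i}|^\nu)^{p/\nu}$. Lemma~\ref{lem:burk}, applied to each coordinate with exponent $p/\nu$, yields
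\[
\E Q\le Cn^{-p/r}\,\E\big\|\max_tb_t\big\|_p^p,
\]
where the maximum is coordinatewise. This maximum is at most $b_1+\sum_{t<n}|b_{t+1}-b_t|$, so Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:path}
\big\|\max_tb_t\big\|_p\le\sigma+\frac1n\sum_{t<n}\Lambda\,t\,\|y_{t+1}-y_t\| .
\end{equation}
From $y_{t+1}-y_t=\frac{\alpha_{t+1}}{A_{t+1}}(z_t-x_t)+\frac{\alpha_t}{A_t}d_t$ and $z_0=y$ we get
\[
\sum_{t<n}t\|y_{t+1}-y_t\|\le2\sum_t\|x_t-y\|+6\sum_t\|z_t-y\| .
\]
By convexity of $\psi$, $\|x_t-y\|\le(n/t)^{2/q}Z^{1/q}$. By H\"older's inequality,
\[
\sum_t\|z_t-y\|\le Z^{1/q}\Big(\sum_t\alpha_t^{1-p}\Big)^{1/p}\le(2-p)^{-1/p}\,nZ^{1/q}.
\]
Since $q>2$, the right side of \eqref{eq:path} is at most $\sigma+C\Lambda Z^{1/q}$. If $n=1$, it equals $\sigma$.

\emph{Step 4: absorbing the drift.}
By \eqref{eq:lambda}, both $\sigma n^{-1/r}$ and $\Lambda\rho n^{-1/r}$ are at most $\lambda\rho^{q-1}$. Write $Y=Z^{1/q}/\rho$. Steps 2 and 3 give
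\[
\E\big[E_2+\lambda^{1-p}Q-\lambda Z\big]\le\lambda\rho^q\,\E\big[C(1+Y^p)-Y^q\big]\le C\lambda\rho^q,
\]
because $p<q$. If $n=1$, the term $Y^p$ is absent and the bound on $\Lambda$ is not used. This proves \eqref{eq:M2}.
\end{proof}

\paragraph{Combining the two levels}
We now choose the radius $\rho$ and the two iteration counts.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:noise}, a point $\hat x$ with $\E\Psi(\hat x)-\Psi^\star\le\epsilon$ can be found with at most
\[
C\Big(1+\log_+\frac{V_0}{\epsilon}+N+S^r+S^r\min\{N,M\}^{1-r/q}\Big)
\]
queries, each on a fresh sample.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:restart} we may assume \eqref{eq:start}. Run Algorithm~\ref{alg:outer} for $m$ steps with the model of Theorem~\ref{thm:inner} and $\rho=Rm^{-1-1/q}$. Since $R^qm^{-q}=m\rho^q$, Theorem~\ref{thm:outer} bounds the expected gap by
\begin{equation}\label{eq:rate}
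Cm\lambda\rho^q=C\epsilon\Big[\Big(\frac N{mn}\Big)^\theta+\frac{S}{m^{1/q}n^{1/r}}\Big(1+\Big(\frac Mm\Big)^{1+1/q}\Big)\Big].
\end{equation}
The term containing $M$ can be omitted if $n=1$. Let $C_1$ be a large constant.

If $M\le N$, take $m=\lfloor M\rfloor+1$ and $n=\lceil C_1(N/m+S^rm^{-r/q})\rceil$. This uses $2mn\le2m+2C_1(N+S^rm^{1-r/q})$ queries.

If $M>N$, take $n=1$ and $m=\lceil C_1N\rceil$, and replace each answer by an average of $b=\lceil C_1S^rm^{-r/q}\rceil$ answers. By Lemma~\ref{lem:batch}(a), this replaces $S$ by $2Sb^{-1/r}$ in \eqref{eq:rate}. It uses $2mb\le2m+2C_1S^rm^{1-r/q}$ queries.

In both cases the expected gap is at most $C\epsilon(C_1^{-\theta}+2C_1^{-1/r})\le\epsilon$. Also $m\le C(1+\min\{N,M\})$, so the number of queries is at most $C(1+\T(\epsilon))$.
\end{proof}

\section{Lower Complexity Bounds}

In this section $\X=\R^d$ and $H(x)=\frac{\mu}{q\gamma}\|x\|^q$, which is $(\mu,q)$-uniformly convex by \eqref{eq:uc}.

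\begin{theorem}\label{thm:lower}
There are $c_0,C_0>0$, depending only on $q$ and $\kappa$, such that the following holds whenever $\T(\epsilon)\ge C_0$, in a dimension polynomial in $\T(\epsilon)$. Consider any randomized algorithm that makes at most $c_0\T(\epsilon)$ queries, with sample reuse allowed. There are a convex $(L,\kappa)$-weakly smooth $F$ and an unbiased oracle satisfying \eqref{eq:meansmooth} for which its output obeys
\[
\mathbb P\big[\Psi(\hat x)-\Psi^\star\ge3\epsilon\big]\ge\frac25 .
\]
In particular, the expected gap exceeds $\epsilon$. If $\nu=2$, the noise $\Delta(\cdot,\xi)$ can be taken to be a centered Gaussian field.
\end{theorem}

We first describe the idea. The classical hard function is a smoothed maximum of $J$ shifted linear pieces. There, a query gets past a piece once it has correlation about $1/J$ with the hidden direction, and comparatively few Gaussian samples provide that much. We add a Euclidean norm to each piece, so that it decreases only along directions of constant correlation. This norm would let an algorithm activate later pieces early. To prevent that, each norm acts on a hidden subspace.

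\subsection{The Hard Instance}

Fix an integer $J\ge1$ and a noise level $\omega\in\{0\}\cup[1,\infty)$. With notation local to this section, set
\begin{gather*}
n=\Big\lfloor\frac{\omega^r}{320}\Big\rfloor,\qquad
\delta=\frac1{32J},\qquad
\varrho=10\sqrt q\,J^{1/q},\qquad
\tau=\frac{\delta}{10\varrho},\\
k=1100J(n+1),\qquad
D=\Big\lceil\frac{100J^2(n+1)k}{\tau^2}\Big\rceil,\qquad d=JD.
\end{gather*}
Split $x\in\R^d$ into blocks $x_{(1)},\dots,x_{(J)}\in\R^D$. For each $t$, draw a uniformly random matrix $U_t\in\R^{D\times k}$ with orthonormal columns and a vector $u_t\sim\mathcal N(0,I_k/k)$, all independently. Put $B_tx=D^{1/q-1/2}U_t^\top x_{(t)}$. By H\"older's inequality,
\begin{equation}\label{eq:B}
\|B_tx\|_2\le\|x_{(t)}\|_q,\qquad\|B_t^\top v\|_p\le\|v\|_2 .
\end{equation}

Let $\Phi_{\rm ball}$ and $\Phi_{\rm sim}$ be the functions of Lemma~\ref{lem:smooth} for the unit $\ell_p$ ball and for the simplex. Define
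\begin{align*}
P_0(x)&=\Phi_{\rm ball}(x)-2\varrho,\\
P_t(x)&=\tfrac12\sqrt{\|B_tx\|_2^2+\delta^2}-\langle u_t,B_tx\rangle-3t\delta\qquad(1\le t\le J),\\
f(x)&=\Phi_{\rm sim}(P(x)),\qquad w(x)=\nabla\Phi_{\rm sim}(P(x)),\qquad P=(P_0,\dots,P_J).
\end{align*}
We say that $x$ \emph{opens gate $t$} if $\langle u_t,B_tx\rangle>\frac12\|B_tx\|_2$. If it does not, then $P_t(x)\ge-3t\delta$.

A sample is a tuple $\xi=(v_1,\dots,v_J)$ of \emph{noisy copies} of $u_1,\dots,u_J$, independent given the instance. If $\omega=0$, then $v_t=u_t$. Otherwise,
\[
v_t=\begin{cases}
u_t+\omega\zeta_t,\quad\zeta_t\sim\mathcal N(0,I_k/k),&\text{if }\nu=2,\\
\omega^rb_tu_t,\quad b_t\sim\mathrm{Bernoulli}(\omega^{-r}),&\text{if }\nu<2.
\end{cases}
\]
The oracle returns
\begin{equation}\label{eq:oracle}
g(x,\xi)=w_0(x)\nabla P_0(x)+\sum_{t=1}^Jw_t(x)\,B_t^\top\Big(\frac{B_tx}{2\sqrt{\|B_tx\|_2^2+\delta^2}}-v_t\Big).
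\end{equation}
Its noise is $\Delta(x,\xi)=g(x,\xi)-\nabla f(x)=\sum_tw_t(x)B_t^\top(u_t-v_t)$. This is centered, and it is a Gaussian field if $\nu=2$.

Define a comparison point by $x^\circ_{(t)}=D^{1/2-1/q}U_tu_t/\|u_t\|_2$. Call the instance \emph{admissible} if $\|x^\circ\|\le\varrho$ and $\frac34\le\|u_t\|_2\le2$ for all $t$.

\begin{lemma}\label{lem:props}
The instance is admissible with probability at least $0.98$. Every admissible instance has the following properties.
\begin{enumerate}
\item[(a)] $f$ is convex, $\|\nabla f\|_p\le3$, and $\|\nabla f(x)-\nabla f(x')\|_p\le CJ\|x-x'\|$.
\item[(b)] $\|\Delta(x,\xi)\|_{p,\nu}\le4\omega$ and $\|\Delta(x,\xi)-\Delta(x',\xi)\|_{p,\nu}\le C\omega J\|x-x'\|$.
\item[(c)] $f(x^\circ)\le-\frac14$, whereas $f(x)\ge-\frac18$ if $x$ fails to open some gate.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\|u_t\|_2^2$ has mean $1$ and variance $2/k$. By Chebyshev's inequality, the conditions on the $u_t$ fail with probability at most $11J/k\le0.01$. If $e$ is uniform on the unit sphere of $\R^D$, then $\E|\sqrt De_1|^q\le\E|\mathcal N(0,1)|^q\le q^{q/2}$. Hence $\E\|x^\circ\|^q\le Jq^{q/2}$, and $\|x^\circ\|>\varrho$ has probability at most $0.01$.

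(a) The function $f$ is convex because the pieces are convex and $\Phi_{\rm sim}$ is convex and nondecreasing. We have $\|\nabla P_0\|_p\le1$. For $t\ge1$, the gradient $\nabla P_t$ is supported on block $t$, and $\|\nabla P_t\|_p\le\frac52$ by \eqref{eq:B}. Thus $\|\nabla f\|_p\le3$ and $\|P(x)-P(x')\|_q\le4\|x-x'\|$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:w}
\|w(x)-w(x')\|_p\le\frac{4q}\delta\|x-x'\| .
\end{equation}
Each $\nabla P_t$ is $(q/\delta)$-Lipschitz. Using the disjoint supports again,
\[
\|\nabla f(x)-\nabla f(x')\|_p\le4\|w(x)-w(x')\|_p+\frac q\delta\|x-x'\|\le\frac{17q}\delta\|x-x'\| .
\]

(b) We claim that $\|B_t^\top(u_t-v_t)\|_{p,\nu}\le4\omega$. In the Gaussian case, H\"older's inequality bounds this norm by $D^{1/p-1/2}(\E\|\omega B_t^\top\zeta_t\|_2^2)^{1/2}=\omega$. In the Bernoulli case, use \eqref{eq:B} and
\begin{equation}\label{eq:bern}
\E|\omega^rb_t-1|^\nu\le\omega^{r(\nu-1)}+1\le(2\omega)^\nu .
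\end{equation}
Since the blocks are disjoint, the two quantities in (b) are at most $4\omega\|w(x)\|_p$ and $4\omega\|w(x)-w(x')\|_p$. Now use $\|w(x)\|_p\le1$ and \eqref{eq:w}.

(c) We have $B_tx^\circ=u_t/\|u_t\|_2$, so $P_t(x^\circ)\le\frac12-\|u_t\|_2\le-\frac14$. Also $P_0(x^\circ)\le-\varrho$. If $x$ does not open gate $t$, then $f(x)\ge-3t\delta-\delta/2\ge-\frac18$.
\end{proof}

\subsection{The Cost of Opening the Gates}

Let $f_t$ and $g_t$ be defined like $f$ and $g$, using only the pieces $P_0,\dots,P_t$.

\begin{lemma}\label{lem:hide}
Let the instance be admissible. Suppose that $x$ does not open gate $t$, and that $\|B_sx\|_2\le\tau\|x\|$ for all $s>t$. Then $f(x)=f_t(x)$ and $g(x,\xi)=g_t(x,\xi)$ for every $\xi$.
\end{lemma}

\begin{proof}
For $s>t$ we have $P_s(x)\le\frac{\delta\|x\|}{4\varrho}+\frac\delta2-3s\delta$. If $\|x\|\le4\varrho$, this is at most $-3t\delta-\frac32\delta<P_t(x)-\delta$. If $\|x\|>4\varrho$, then $P_0(x)\ge\frac12\|x\|-\frac\delta2$, so $P_s(x)<P_0(x)-\delta$. In both cases $w_s(x)=0$ by Lemma~\ref{lem:smooth}. Thus $w(x)$ is also the maximizer that defines $f_t(x)$.
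\end{proof}

\begin{lemma}\label{lem:gate}
Let $u\sim\mathcal N(0,I_k/k)$. A player adaptively chooses $z_1,\dots,z_{n+1}\in\R^k$. After choosing $z_j$, it receives $\langle u,z_j\rangle$ and a fresh noisy copy of $u$. Then
\[
\mathbb P\big[\langle u,z_j\rangle>\tfrac12\|z_j\|_2\text{ for some }j\le n+1\big]\le\tfrac1{10}.
\]
\end{lemma}

\begin{proof}
We may assume that the $z_j$ are unit vectors and give the player the first $n$ copies in advance. We first show that, outside an event of probability at most $\frac1{20}$ determined by these copies, the conditional law of $u$ is $\mathcal N(\hat u,\varsigma^2I_k/k)$ with $\|\hat u\|_2\le\frac14$ and $\varsigma\le1$.

This is trivial if $n=0$. For Bernoulli copies, all of them vanish except with probability $n\omega^{-r}\le\frac1{20}$, independently of $u$. For Gaussian copies, the posterior is an isotropic Gaussian with $\E\|\hat u\|_2^2=n/(n+\omega^2)\le\frac1{320}$, and Markov's inequality applies.

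Condition on such copies. Choose orthonormal vectors $e_1,\dots,e_{n+1}$ by Gram--Schmidt as the game proceeds, so that $z_j\in\operatorname{span}(e_1,\dots,e_j)$, and reveal $\langle u,e_j\rangle$ at step $j$. By rotation invariance, the variables $\langle u-\hat u,e_j\rangle$ are i.i.d.\ $\mathcal N(0,\varsigma^2/k)$. Hence
\[
\E\max_j\langle u-\hat u,z_j\rangle^2\le\E\sum_j\langle u-\hat u,e_j\rangle^2\le\frac{n+1}k\le\frac1{320}.
\]
The maximum exceeds $\frac1{16}$ with probability at most $\frac1{20}$. Otherwise $\langle u,z_j\rangle\le\frac12$ for all $j$.
\end{proof}

\begin{proposition}\label{prop:chain}
Consider a randomized algorithm that makes $T\le J(n+1)/2$ queries to \eqref{eq:oracle}, with sample reuse allowed. There is an admissible instance on which $f(\hat x)\ge-\frac18$ with probability at least $\frac34$. This holds even if each query also returns the exact value of $f$.
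\end{proposition}

\begin{proof}
Fix the random seed of the algorithm, and regard its output as query number $T+1$. Note that $T+1\le J(n+1)$.

We run the algorithm against an auxiliary oracle with a counter $t$, initially $1$. On receiving $(x,i)$, this oracle tests $x$ against gate $t$, and increments $t$ for as long as $x$ opens the current gate. If $t$ reaches $J+1$, the run \emph{halts}. Otherwise the oracle answers $f_t(x)$ and $g_t(x,\xi^i)$.

Let $\mathcal G_t$ be generated by $U_s$, $u_s$ and all noisy copies of $u_s$, for $s\le t$. The run up to the moment when the counter exceeds $t$ is $\mathcal G_t$-measurable. This includes the query that causes that increment.

\emph{Later subspaces stay hidden.}
A query $x$ received while the counter is below $s$ is determined by $\mathcal G_{s-1}$, which is independent of $U_s$. For fixed $x$ we have $\E\|B_sx\|_2^2\le\frac kD\|x\|^2$. By Markov's inequality and a union bound, $\|B_sx\|_2\le\tau\|x\|$ for all such pairs $(x,s)$, except with probability
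\[
\frac{J(T+1)k}{D\tau^2}\le0.01 .
\]

\emph{Most gates are slow.}
Call gate $t$ \emph{quick} if one of the first $n+1$ points tested against it opens it. Condition on $\mathcal G_{t-1}$ and $U_t$, and suppose that the counter reaches $t$. The first tested point is then fixed, and $u_t$ and its copies have their original law.

While the counter equals $t$, the test and the answer to $(x,i)$ depend on the remaining randomness only through $\langle u_t,B_tx\rangle$ and $v_t^i$. The latter is a fresh copy of $u_t$ if $i$ has not been used at this counter value, and a repeated copy otherwise. So the vectors $B_tx$ can be produced by a player in Lemma~\ref{lem:gate}. Each gate is therefore quick with probability at most $\frac1{10}$.

If the run halts, every gate has been opened, and each gate that is not quick accounts for at least $n+1$ answered queries. At most $T\le J(n+1)/2$ queries were answered, so at least $J/2$ gates are quick. By Markov's inequality, the run halts with probability at most $\frac15$.

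\emph{Conclusion.}
With probability at least $1-0.02-0.01-0.2>\frac34$, the instance is admissible, later subspaces stay hidden, and the run does not halt. On this event all auxiliary answers are correct by Lemma~\ref{lem:hide}, so the true and auxiliary runs coincide. The output fails to open a gate, and Lemma~\ref{lem:props}(c) gives $f(\hat x)\ge-\frac18$. Averaging over the seed and then fixing an instance proves the claim.
\end{proof}

\subsection{Deterministic, Drift and Stochastic Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale an admissible instance by
\[
a=\frac R{2\varrho},\qquad\Gamma=\frac{32\epsilon}a,\qquad
F(x)=32\epsilon f(x/a),\qquad G(x,\xi)=\Gamma g(x/a,\xi).
\]
We have $H\ge0$, and $H(x)\le\epsilon$ when $\|x\|\le R/2$. Hence $\Psi^\star\le\Psi(ax^\circ)\le-7\epsilon$. Any point with $f(x/a)\ge-\frac18$ therefore has gap at least $3\epsilon$.

By Lemma~\ref{lem:props}(a) and $a=R/(20\sqrt q\,J^{1/q})$,
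\[
\|\nabla F(x)-\nabla F(x')\|_p\le\Gamma\min\Big\{6,\frac{CJ}a\|x-x'\|\Big\}
\le CL\Big(\frac JN\Big)^\theta\|x-x'\|^{\kappa-1}.
\]
Let $\bar\omega=\sigma/(4\Gamma)=S/(2560\sqrt q\,J^{1/q})$. If $\omega\le\bar\omega$, Lemma~\ref{lem:props}(b) gives the first bound in \eqref{eq:meansmooth}. It gives the second with a constant of at most
\[
\frac{C\sigma J}a\le\frac{C\sigma}RJ^{1+1/q}.
\]
Consequently there is $c_1>0$ with two properties. The loss is $(L,\kappa)$-weakly smooth if $J\le c_1N$. The oracle satisfies \eqref{eq:meansmooth} if $\omega=0$, or if $\omega\le\bar\omega$ and $J\le c_1M$.

\emph{Deterministic cost.}
If $c_1N\ge1$, take $J=\lfloor c_1N\rfloor$ and $\omega=0$. Proposition~\ref{prop:chain} rules out $cN$ queries.

\emph{Drift cost.}
If $c_1\min\{N,M\}\ge1$, take $J=\lfloor c_1\min\{N,M\}\rfloor$. Let $\omega=\bar\omega$ if $\bar\omega\ge1$, and $\omega=0$ otherwise. In both cases $n+1\ge\bar\omega^r/320$. Proposition~\ref{prop:chain} rules out any number of queries up to
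\[
\frac{J\bar\omega^r}{640}\ge cS^r\min\{N,M\}^{1-r/q}.
\]

\emph{Stochastic cost.}
Let $S\ge16$. We use the classical two-point argument \cite{NY,AGL}, with $d=1$ and $F_\pm(x)=\pm\Gamma'x$, where $\Gamma'=8\epsilon/R$. Evaluating at $\mp R/2$ shows that $\Psi^\star\le-3\epsilon$. Every $x$ with $\pm x\ge0$ therefore has gap at least $3\epsilon$.

For $\nu=2$, let $G\sim\mathcal N(\pm\Gamma',\sigma^2)$. For $\nu<2$, let $G=\pm\Gamma'\omega^rb$, with $\omega=S/16$ and $b\sim\mathrm{Bernoulli}(\omega^{-r})$. These oracles do not depend on $x$, and they satisfy \eqref{eq:meansmooth}, by \eqref{eq:bern} in the second case. The laws of $T$ samples under the two signs have total variation distance at most $8\sqrt T/S$ and $T\omega^{-r}$, respectively. For $T\le cS^r$ this is at most $\frac15$. The algorithm then fails with probability at least $\frac25$ for one of the signs.

To finish, consider the largest of the three terms of $\T(\epsilon)$, and take $C_0$ large. If it is $N$, use the first bound. If it is the drift cost and $c_1\min\{N,M\}\ge1$, use the second. In all remaining cases $\T(\epsilon)\le CS^r$, so $S\ge16$ and the third applies. In the first two cases $J$ and $n$ are at most $C\T(\epsilon)$, which gives the bound on the dimension.
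\end{proof}

\begin{corollary}\label{cor:sym}
For every $\nu\in[p,2]$, if the noise coordinates are also required to be symmetric, then Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $r=2$.
\end{corollary}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:batch}(b). For the lower bound, Gaussian noise is symmetric and $\|\cdot\|_{p,\nu}\le\|\cdot\|_{p,2}$.
\end{proof}

For example, let $\kappa=2$ and fix all parameters except $\epsilon$. Adding symmetry to the noise assumption of \cite{AGL} changes the optimal complexity from $\epsilon^{-(q-1)}$ to $\epsilon^{-(3q-2)/(q+2)}$. Adding any finite $\Lambda$ as well changes it to $\epsilon^{-2(q-1)/q}$.

\begin{remark}
Without sample reuse, the drift cost also arises for gradients of convex sample losses. Take the loss $F$ built with $\omega=0$, and the sample loss $\tilde\omega^rbF$, where $b\sim\mathrm{Bernoulli}(\tilde\omega^{-r})$ and $\tilde\omega=\sigma/(6\Gamma)\ge1$. By Lemma~\ref{lem:props}(a) and \eqref{eq:bern}, this is a valid instance for $J\le c\min\{N,M\}$. Among at most $J\tilde\omega^r/20$ samples, more than $J/2$ are nonzero with probability at most $\frac1{10}$. Simulating the nonzero samples with exact gradients, Proposition~\ref{prop:chain} gives failure probability at least $\frac34-\frac1{10}$. With reuse this simpler oracle is no longer hard, because one nonzero sample provides exact gradients everywhere.
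\end{remark}

We close with the scope of these results. The upper bound is in expectation, and the lower bound needs high dimension. In the Gaussian instance the covariance depends on the hidden loss, as it does in regression. We do not know whether the drift cost persists when the covariance is a function of $x$ given to the algorithm in advance.

\end{document}
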